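# Almost the Identity: Conditioning and Intractability in Nonconvex-Nonconcave Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The STay-ON-the-Ridge method of Daskalakis, Golowich, Skoulakis and Zampetakis solves nonconvex-nonconcave min-max problems, and more generally variational inequalities on the $n$-dimensional cube. Its main hypothesis bounds the singular values of principal submatrices of the Jacobian from above and below. The ratio $\kappa$ of the two bounds looks like a condition number. We ask whether a small $\kappa$ makes the problem tractable.

For variational inequalities it does so only when $\kappa$ is within an inverse polylogarithm of $1$. For every constant $\kappa>1$, finding a solution of constant accuracy is PPAD-hard and needs $\exp(n^{\Omega(1)})$ queries, even if the Jacobian is everywhere close to the identity. The query complexity stays superpolynomial down to $\kappa=1+C\sqrt{\log\log n/\log n}$. For $\kappa\le 1+c/\log^2 n$, a simple first-order method needs only polylogarithmically many queries. For two-player min-max problems we prove hardness at an absolute constant $\kappa$, with objectives that are strongly concave-strongly convex.

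## 1 Introduction

The problem

$$\min_{\theta\in\Theta}\ \max_{\omega\in\Omega} f(\theta,\omega)$$

underlies zero-sum games and adversarial learning. Without convexity one looks for a first-order equilibrium, which is a solution of the variational inequality (VI) defined by $V=(-\nabla_\theta f,\nabla_\omega f)$. General maps $V$ describe first-order equilibria of games with many players.

Daskalakis, Golowich, Skoulakis and Zampetakis [DGSZ22] gave dynamics, called STON'R, that solve non-monotone VIs on the cube. Their guarantee rests on two general position assumptions and one quantitative assumption. The latter says that whenever the components of $V$ in a set $S$ vanish, the principal submatrix $J_S$ of the Jacobian has singular values between $\sigma_{\min}$ and $\sigma_{\max}$. Their time bound depends on these numbers and is at least exponential in $n$, however close $\kappa=\sigma_{\max}/\sigma_{\min}$ is to $1$.

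There are reasons to hope for more. If $f$ is $\mu$-strongly convex-strongly concave and $\Lambda$-smooth, the assumption holds with $\kappa=\Lambda/\mu$, and classical methods converge at a rate set by this ratio. Su, Zhang and Zhao [SZZ26] showed that on all of $\mathbb R^n$ convexity can be dropped: a uniformly well-conditioned Hessian gives a dimension-free rate.

The known lower bounds do not address this hope. Finding Brouwer fixed points is hard [HPV89, Pap94, Rub16]. So is min-max optimization, with coupled constraints [DSZ21], on the cube [BC26, BCCH26a], and for polynomial objectives [BCCH26b, APSY26]. None of these results controls $\sigma_{\min}$. The hardness of Lipschitz games [GK22] concerns interactions that are small entry by entry, rather than in operator norm. Finally, [SZZ26] prove an exponential deterministic lower bound for finding a promised zero of a well-conditioned gradient in a ball. That problem does not accept boundary solutions, and it constrains only the full Hessian. This leads to our question: *How well conditioned must the principal submatrices be before an equilibrium can be found efficiently?*

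### 1.1 Our Contribution

**We show that no constant $\kappa>1$ suffices for VIs (Theorem 1), while $\kappa\le 1+c/\log^2n$ does (Theorem 2).** The transition from polynomial to superpolynomial query complexity therefore occurs at $\kappa=1+(\log n)^{-\Theta(1)}$.

The hard instances have the form $V(x)=x+h(x)$, where the Lipschitz constant of $h$ is as small as we like. For such a map, the VI of $-V$ is solved by iterating a contraction, and the same iteration finds the zero of $V$ if the cube contains one. The VI of $V$ is nevertheless PPAD-hard.

For min-max problems we prove hardness at an absolute constant $\kappa_0$ (Theorem 3). The objectives are strongly concave in $\theta$ and strongly convex in $\omega$, the mirror image of the classical easy case.

| | $\kappa\le 1+c/\log^2 n$ | every fixed $\kappa>1$ | $\kappa=\kappa_0$ | no bound on $\kappa$ |
|---|---|---|---|---|
| general VIs | **poly-time** (Thm. 2) | **PPAD-hard** (Thm. 1) | **PPAD-hard** (Thm. 1) | PPAD-hard [Pap94] |
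| min-max | **poly-time** (Thm. 2) | open | **PPAD-hard** (Thm. 3) | PPAD-hard [BC26] |

*Table 1: Complexity of finding a solution on the cube. Bold entries are proved here. Our hardness results come with unconditional query lower bounds.*

We do not determine the exact power of $\log n$ at the transition, nor whether min-max problems are hard for every fixed $\kappa>1$.

## 2 Solution Concept

We work on $[-1,1]^n$. Let $V$ be a $C^1$ map from this cube to $\mathbb R^n$, with Jacobian $J$.

**Definition 1.** Coordinate $i$ is *$\varepsilon$-satisfied* at $x$ if $V_i(x)>\varepsilon$ implies $x_i=1$, and $V_i(x)<-\varepsilon$ implies $x_i=-1$. A point at which every coordinate is $\varepsilon$-satisfied is an *$\varepsilon$-solution*.

For $\varepsilon=0$ this is the solution concept of [DGSZ22]. Every $\varepsilon$-solution obeys

$$V_i(x)\,(x_i'-x_i)\le 2\varepsilon\qquad\text{for all } i \text{ and all } x_i'\in[-1,1]. \tag{1}$$

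**Definition 2.** $V$ is *$\kappa$-conditioned* if, for every $x$ and every nonempty $S\subseteq[n]$, the singular values of $J_S(x)$ lie in $[1,\kappa]$.

Thus we normalize $\sigma_{\min}=1$ and impose the assumption of [DGSZ22] at every point. A sufficient condition is the following:

$$v^\top J(x)v\ge\beta\|v\|_2^2\ \text{ and }\ \|J(x)\|_2\le\Lambda\ \text{ for all } x,v\quad\Longrightarrow\quad V/\beta \text{ is } (\Lambda/\beta)\text{-conditioned}. \tag{2}$$

Indeed, both inequalities pass to principal submatrices.

**Model.** An instance is *smooth* if $J$ is $\mathrm{poly}(n)$-Lipschitz. A query at $x$ returns $V(x)$ and $J(x)$, and also $f(x)$ in the min-max case. Our query lower bounds apply to randomized algorithms with success probability $2/3$. In PPAD-hardness statements, queries at rational points are answered by a given polynomial-time procedure, and the conditioning is a promise.

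**Notation.** We write $\|\cdot\|_2$ for the Euclidean and operator norms. For $u,v\in\mathbb R^m$ we also use the normalized quantities $\langle u,v\rangle=u^\top v/m$ and $\|u\|=\langle u,u\rangle^{1/2}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The map $\operatorname{clip}$ projects each entry onto $[-1,1]$.

We fix the step function $\psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and equals $35t^4-84t^5+70t^6-20t^7$ in between. It is nondecreasing and $C^3$, and it satisfies $(\psi')^2\le C\psi(1-\psi)$.

## 3 The Cascade: High-Level Description

This section is informal. Let $V(x)=x+h(x)$, where $h$ is $\eta$-Lipschitz and $\eta$ is small. Each coordinate acts as a stiff switch: at $x_i=-1$ it remains satisfied until the push $h_i$ exceeds $1$. Flipping $t$ switches changes $h$ by at most $2\eta\sqrt t$ in Euclidean norm, which can shift only $O(\eta^2t)$ entries by a constant. Disturbances therefore die out geometrically. This is the basis of our algorithm, and it obstructs reductions that pass a signal from gate to gate.

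Our reduction represents a number by the mean of a large group of coordinates. To rule out a small mean, it is enough to make *one* low coordinate of the group unsatisfied. We do this by choosing nested blocks $B_1\supset B_2\supset\dots\supset B_k$ that end in a single low coordinate, and pushing every coordinate of each block upward by $2/k$. The last coordinate receives a total push of $2$. Since the blocks shrink geometrically, the average push is tiny. We call this a *cascade*.

To end at a low coordinate, we let the density of low coordinates drop by at most $\delta\approx1/k$ from one block to the next. This slack allows the choice of a block $B$ to withstand about $\delta|B|$ flips, that is, a displacement of $\sqrt{\delta|B|}$. Changing the choice changes the push by about $\sqrt{|B|}/k$. The ratio is $1/\sqrt k$, which tends to $0$.

## 4 A Topological Obstacle

The choice of the next block must be continuous, so near a tie several blocks are chosen together. The plan above works only if a constant fraction of the candidates is always discarded.

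Split a block into $m$ cells and each cell into two halves. Let $z_j\in[-1,1]$ measure the density difference between the halves of cell $j$. We can choose a half according to the sign of $z_j-F_j(z)$, where $F$ is a tie-breaking map into the cube. By Brouwer's theorem, every continuous $F$ has a point at which all $m$ cells are tied and nothing is discarded.

We cannot remove these points, so we make them hard to find. The cascade may fail, but a failure solves a hard problem. A dichotomy of this kind was used by Bernasconi and Castiglioni [BC26] for a different gadget.

The hard problem is End-of-Line. Its input is a directed graph on $\{0,1\}^b$ with all in-degrees and out-degrees at most $1$, in which node $0$ begins a path. A query returns the neighbors of a node. The goal is to find an *endpoint*, meaning a node other than $0$ of total degree $1$. The problem is PPAD-complete [Pap94]. It also needs $\Omega(2^b)$ randomized queries: on a random Hamiltonian path, each of the first $2^b/4$ guesses hits the endpoint with probability $O(2^{-b})$.

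**Lemma 1** (Proof in Appendix B). *Let $\varepsilon_0=1/400$. There is an absolute constant $K$ such that every End-of-Line instance on $b$ bits yields a $C^3$ map $F:\mathbb R^m\to[-\frac12,\frac12]^m$, with $m=m(b)<2^{28}b^2$, that has the following properties on $[-1,1]^m$.*

1. *$|\partial_lF_j|\le K/m$ for all $j,l$. The second and third derivatives of each $F_j$ in a direction $v$ are bounded by $K\|v\|^2$ and $K\|v\|^3$.*
2. *$F$ and these derivatives can be evaluated in polynomial time with $O(1)$ queries to the graph.*
3. *From any $z$ with $\|F(z)-z\|\le\varepsilon_0$, an endpoint can be found at the same cost.*

This is a smooth variant of the constructions of Hirsch, Papadimitriou and Vavasis [HPV89] and Rubinstein [Rub16]. We prove it because we need the dimension-free derivative bounds.

Put $G(z)=F(z)-z$, and call $z\in[-1,1]^m$ a *witness* if $\|G(z)\|\le\varepsilon_0$. On the cube $|G_j|\le 3/2$. The operator norm of $DG$ and its absolute row and column sums are at most $K+1$. For $j\in[m]$ and $s\in\{\pm1\}$ define the weight

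$$w_{j,s}(z)=\psi\!\left(\frac{2\|G(z)\|^2}{\varepsilon_0^2}-1\right)\,\psi\!\left(1-\frac{2sG_j(z)}{\varepsilon_0}\right).$$

**Lemma 2** (Proof in Appendix C). *Let $\rho=1-\varepsilon_0^2/18$. For every $z\in[-1,1]^m$:*

1. *$\|Dw(z)\|_2\le C$.*
2. *At most a $\rho$ fraction of the $2m$ weights is nonzero.*
3. *If $z$ is not a witness, then for every $j$ there is a sign $s$ with $w_{j,s}(z)=1$ and $sz_j\ge-\frac12$.*

## 5 Detailed Description of the Cascade and Main Results

### 5.1 The Cascade: Detailed Description

Fix $k\ge1$, and put $\delta=1/(2k)$ and $d=(2m)^k$. The set $[d]$ is the *block* of depth $0$. Each block $P$ of depth $\ell<k$ is divided into $m$ equal *cells* $Q_1,\dots,Q_m$. Each cell $Q$ is divided into halves $Q^+$ and $Q^-$. These $2m$ halves are the *children* of $P$, and they are blocks of depth $\ell+1$. Blocks of depth $k$ are single coordinates. We write $B_\ell(i)$ for the block of depth $\ell$ containing $i$.

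For $x\in\mathbb R^d$ set

$$y_i=\psi\left(\tfrac32-2x_i\right),\qquad e_i=y_i(1-y_i).$$

Thus $y_i=1$ when $x_i\le\frac14$ and $y_i=0$ when $x_i\ge\frac34$, and $e_i=0$ in both cases. Let $y(B)$ and $e(B)$ denote averages over a set $B$. For a cell $Q$ define

$$z_Q=\psi\!\left(1-\frac{e(Q)}{\delta}\right)\left[\,2\psi\!\left(\frac12+\frac{y(Q^+)-y(Q^-)}{2\delta}\right)-1\right].$$

The bracket compares the two halves. The first factor switches the comparison off when too many coordinates lie between the low and high ranges.

For a block $P$ with cells $Q_1,\dots,Q_m$, let $z^P=(z_{Q_1},\dots,z_{Q_m})\in[-1,1]^m$. Give its children the weights $w(Q_j^{\,s})=w_{j,s}(z^P)$. The *cascade* is the map $g:\mathbb R^d\to\mathbb R^d$ with

$$g_i(x)=\frac2k\sum_{t=1}^k\ \prod_{\ell=1}^t w\big(B_\ell(i)\big).$$

**Lemma 3** (Proof in Appendix C). *For every $x\in\mathbb R^d$:*

1. *$g(x)\ge0$ and $\|g(x)\|\le C/k$.*
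2. *$\|Dg(x)\|_2\le C/\sqrt k$.*
3. *Suppose that no $x_i$ lies in $(\frac14,\frac34)$, that more than $d/4$ of the $x_i$ are at most $\frac14$, and that no $z^P$ is a witness. Then some $i$ has $x_i\le\frac14$ and $g_i(x)=2$.*

### 5.2 Our Main Theorems

**Theorem 1.** *For every fixed $\kappa>1$, it is PPAD-hard to find a $\frac14$-solution of a smooth $\kappa$-conditioned VI. Moreover, for all $n$ and all $\kappa\in(1,2]$, this task requires at least*

$$\frac cn\,\exp\!\left(c\,n^{c(\kappa-1)^2}\right)-1$$

*queries in dimension $n$. Up to a scalar factor, the hard instances satisfy $\|J(x)-I\|_2\le\frac{\kappa-1}{\kappa+1}$ at every point.*

The bound is superpolynomial once $\kappa-1\ge C\sqrt{\log\log n/\log n}$.

**Theorem 2** (Proof in Appendix D). *Let $n\ge2$, $\kappa\le1+c/\log^2n$ and $\varepsilon\in(0,1)$. A deterministic algorithm finds an $\varepsilon$-solution of any $\kappa$-conditioned VI with $O(\log n\cdot\log(n/\varepsilon))$ evaluations of $V$, and $O(n)$ further operations per evaluation.*

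**Theorem 3** (Proof in Appendix E). *There is an absolute constant $\kappa_0$ for which finding a $\frac14$-solution of a smooth $\kappa_0$-conditioned min-max problem is PPAD-hard and requires $\exp(\Omega(n^{1/4}))$ queries. This holds even for objectives that are $1$-strongly concave in $\theta$ and $1$-strongly convex in $\omega$.*

**Remark 1.** The query lower bounds persist under all three assumptions of [DGSZ22], so they apply to every discretization of STON'R. Also, the nonlinearity of $h$ is essential in Theorem 1: affine instances close to the identity are easy. Appendix A proves both statements.

### 5.3 Proof of Theorem 1

Take $F$ from Lemma 1. The variable is $x=(x^1,\dots,x^m)$ with $x^j\in[-1,1]^d$. Let $\bar z_j$ be the mean of the entries of $x^j$. The $j$-th group of components of $V$ is

$$V^j(x)=x^j+\psi\!\left(\frac{G_j(\bar z)}{\varepsilon_0}\right)g(x^j)-\psi\!\left(-\frac{G_j(\bar z)}{\varepsilon_0}\right)g(-x^j).$$

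1. **The Jacobian is close to $I$.** Differentiate $V(x)-x$ in a direction $v$. The terms in which $g$ is differentiated have total Euclidean norm at most $C\|v\|_2/\sqrt k$, by Lemma 3(2). The derivative of $\bar z$ has Euclidean norm at most $\|v\|_2/\sqrt d$. Hence the derivative of the vector of $\psi$-factors has Euclidean norm at most $C\|v\|_2/\sqrt d$. Since $\|g\|_2\le C\sqrt d/k$, the remaining terms contribute at most $C\|v\|_2/k$. So $\|J-I\|_2\le C/\sqrt k$.

2. **Every $\frac14$-solution contains a witness.** Let $x$ be a $\frac14$-solution. Suppose that neither $\bar z$ nor any vector $z^P$ computed from some $\pm x^j$ is a witness. Then $|G_j(\bar z)|>\varepsilon_0$ for some $j$.

   Assume first that $G_j(\bar z)>\varepsilon_0$. Then $\bar z_j<F_j(\bar z)\le\frac12$ and $V^j=x^j+g(x^j)$. Since $g\ge0$, any entry $x^j_i>\frac14$ has $V_i^j>\frac14$ and therefore equals $1$. If $a$ is the fraction of entries that are at most $\frac14$, then $\frac12>\bar z_j\ge1-2a$, so $a>\frac14$. Lemma 3(3) gives an entry with $x_i^j\le\frac14$ and $V_i^j=x_i^j+2\ge1$. That coordinate is not $\frac14$-satisfied, a contradiction.

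   If $G_j(\bar z)<-\varepsilon_0$, the same argument applies to $-x^j$, because $-V^j=-x^j+g(-x^j)$.

3. **PPAD-hardness.** Let $\eta=\frac{\kappa-1}{\kappa+1}$ and $k=\lceil C/\eta^2\rceil$, so that $\|J-I\|_2\le\eta$. By (2), $V/(1-\eta)$ is $\kappa$-conditioned, and its $\frac14$-solutions are $\frac14$-solutions of $V$. Each $g_i$ is built from $k$ products of at most $k$ factors in $[0,1]$, whose first two derivatives are polynomially bounded. Hence the instance is smooth.

   The dimension $n=m(2m)^k$ is polynomial in $b$ for fixed $\kappa$. Answering a query, or extracting an endpoint from a solution, takes polynomial time and $O(n)$ queries to the graph.

4. **The query bound.** Given $n$, put $b=\lfloor2^{-15}n^{1/(2k+2)}\rfloor$. If $b=0$, the claimed bound is vacuous for small $c$. Otherwise $m(2m)^k\le n$, and we pad the instance with coordinates having $V_i=x_i$. An algorithm making $T$ queries then solves End-of-Line with $O(n(T+1))$ queries. Thus $T+1\ge c\,2^b/n$. The bound follows because $k\le C/(\kappa-1)^2$. ∎

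# Appendix

## A Discussion of the Assumptions

### A.1 General Position

Assumptions 2 and 3 of [DGSZ22] concern points where $V_S=0$ and all coordinates outside $S\cup\{i\}$ are on the boundary, for some $i\notin S$. Assumption 2 allows at most one coordinate $j\in S\cup\{i\}$ to be on the boundary. Assumption 3 asks that every nonzero vector supported on $S\cup\{i\}$ and annihilated by $DV_S$ have a nonzero entry at such a $j$.

Both hold for $V-\xi$ for almost every constant vector $\xi$. The image under $V_S$ of a face of dimension $|S|-1$ is a null set, which gives Assumption 2. By Sard's theorem, almost every $\xi_S$ is a regular value of $V_S$ on each face of dimension $|S|$, which gives Assumption 3.

Our hard families are finite in each dimension, so a single $\xi$ with $\|\xi\|_\infty\le\frac18$ works for a whole family. The shift preserves $J$ and the min-max form. Hence both query bounds hold, with accuracy $\frac18$, under all three assumptions.

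### A.2 Affine Instances

Let $V(x)=x+h(x)$ with $h(x)=Ax+h(0)$ and $\|A\|_2\le\eta$. If $\eta$ is a small enough absolute constant, an exact solution can be found in polynomial time on a real RAM. We use the algorithmic Komlós theorem [GFL26]: in that model, vectors of Euclidean norm at most $1$ can be signed in polynomial time so that their sum has $\ell_\infty$ norm at most $C$.

The map $y\mapsto\operatorname{clip}(h(y)/(2\eta))$ contracts distances by a factor $\frac12$. Iterate it until a step has length at most $1$. The last iterate $y$ has $h_i(y)\ge-3\eta$ whenever $y_i>-1$, and $h_i(y)\le3\eta$ whenever $y_i<1$.

Round $y$ to $O(\log n)$ bits, and then remove one bit at a time as in [LSV86], using [GFL26] on the columns of $A$. This gives $x\in\{\pm1\}^n$ that agrees with $y$ wherever $|y_i|=1$ and satisfies $\|A(x-y)\|_\infty\le C\eta$. Therefore $x_iV_i(x)\ge1-(C+3)\eta\ge0$ for all $i$.

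## B Proof of Lemma 1

### B.1 Embedding the Graph

Delete all cycles of length at most $10$. Membership in such a cycle can be tested with $O(1)$ queries, and the endpoints do not change.

Let $q$ be the power of two in $[2^{13}b,2^{14}b)$, and let $m=q^2$. Read a node $v\neq0$ as a polynomial of degree less than $b$ over $\mathbb F_q$. List its $q$ values and replace each by the corresponding row of the $q\times q$ Hadamard matrix. This gives $c_v\in\{\pm1\}^m$, with $0\le\langle c_u,c_v\rangle\le2^{-13}$ for $u\ne v$. Set $c_0=0$.

An edge $e=(u,v)$ becomes the segment $I_e=[c_u,c_v]$. Let $\Gamma$ be the union of these segments, and note that $0\in\Gamma$. All distances in this appendix are measured in $\|\cdot\|$. Taking inner products with $c_u+c_v$ shows:

$$\text{if } u,v\ne0,\text{ then } I_{(u,v)} \text{ is at distance more than } \tfrac23 \text{ from } \operatorname{conv}\{c_w: w\ne u,v\}. \tag{3}$$

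For $z\in\mathbb R^m$, let $c_u+s(c_v-c_u)$ be its projection onto the line through $I_e$, and let $a$ be its distance from that line. For $r>0$ define

$$\phi_{e,r}(z)=\psi\left(2-\frac{a^2}{r^2}\right)\psi\left(2+\frac sr\right)\psi\left(2+\frac{1-s}{r}\right).$$

Segments have length between $1$ and $\sqrt2$. So $\phi_{e,r}$ equals $1$ within distance $r$ of $I_e$, and it vanishes at distance $\sqrt{10}\,r$ or more.

### B.2 The Map

Let $r=1/200$, and put

$$\alpha_1=1-\prod_e(1-\phi_{e,r}),\qquad \alpha_2=1-\prod_e(1-\phi_{e,4r}).$$

Note that $\alpha_1>0$ implies $\alpha_2=1$. Where $\alpha_2=0$, set $F_0=0$.

Suppose now that $\alpha_2(z)>0$. Then some edge is within $16r$ of $z$, and it has $\phi_{e,16r}(z)=1$. Every edge with $\phi_{e,16r}(z)>0$ is within $64r$ of $z$. Since $128r<\frac23$, any two such edges share a node by (3). As there are no short cycles, there are at most two of them, and they are consecutive.

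Number the nodes of their component consecutively as $v_i$, periodically in the case of a cycle, and call $(v_i,v_{i+1})$ edge $i$. Define the $C^3$ curve

$$\gamma(i+\tau)=c_{v_i}+\psi(\tau)(c_{v_{i+1}}-c_{v_i}),\qquad\tau\in[0,1],$$

and extend it as a constant beyond the ends of a path. Let $t(z)$ be the average of the one or two consecutive edge numbers, weighted by $\phi_{e,16r}(z)$. Set

$$F_0(z)=\alpha_2(z)\,\gamma\big(t(z)+6\alpha_1(z)-3\big).$$

This does not depend on where the numbering starts. It defines a $C^3$ map into $[-1,1]^m$. The map of the lemma is $F(z)=\frac12F_0(2z)$.

### B.3 The Three Properties

**Property 1.** Locally, $F_0$ is a linear combination of $O(1)$ vectors $c_v$. Each coefficient is a function of $\|z\|^2$ and $O(1)$ inner products $\langle z,c_u\rangle$. The derivatives of these functions up to order three are bounded by absolute constants, because the denominator of $t$ is at least $1$. On $[-2,2]^m$ the partial derivatives of $\|z\|^2$ and $\langle z,c_u\rangle$ are $O(1/m)$. The chain rule gives the stated bounds.

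**Property 2.** It suffices to find the edges within $64r$ of $z$. We always examine the edge leaving node $0$. To find the others, let $z'=\operatorname{clip}(z)$, which is at least as close as $z$ to every segment. If $u,v\neq0$ and $z'$ is within $64r$ of $I_{(u,v)}$, then $\langle z',c_u+c_v\rangle>\frac12$. So one of the two codewords has inner product at least $\frac14$ with $z'$.

For such a codeword, at least $q/8$ of its $q$ Hadamard rows have normalized inner product at least $\frac18$ with the matching part of $z'$. By Parseval's identity, each position admits at most $64$ rows with this property. We obtain at most $64q$ position–value pairs, and the polynomial of the node passes through at least $q/8$ of them.

The algorithm of [GS99] finds, in polynomial time, all polynomials of degree at most $b$ through more than $\sqrt{bN}$ of $N$ given pairs. It applies because $q/8>\sqrt{64qb}$. By near-orthogonality, only $O(1)$ codewords have inner product at least $\frac14$ with $z'$. We query those nodes and the nodes a bounded number of steps from them.

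**Property 3.** If $\alpha_2(z)>0$, let edge $i$ be within $16r$ of $z$, so that $|t(z)-i|\le\frac12$. If one of $v_{i-4},\dots,v_{i+4}$ is an endpoint, we have found one. In every other situation we show that $\|F_0(z)-z\|>r$.

- **$\alpha_2=0$.** Here $F_0(z)=0\in\Gamma$, while $z$ is more than $4r$ from $\Gamma$.
- **$\alpha_2=1$ and $\alpha_1<1$.** Here $F_0(z)\in\Gamma$, while $z$ is more than $r$ from $\Gamma$.
- **$\alpha_1=1$.** Here $F_0(z)$ lies on edge $i+2$ or edge $i+3$. Neither contains node $0$ or a node of edge $i$. By (3), $\|F_0(z)-z\|>\frac23-16r$.
- **$0<\alpha_2<1$.** Here $\alpha_1=0$, so $F_0(z)=\alpha_2\gamma(t-3)$. This lies in the convex hull of $0$ and the codewords of those of $v_{i-4},v_{i-3},v_{i-2}$ that exist. If $v_i\ne0$, then (3) again gives a distance above $\frac23-16r$. If $v_i=0$, then $F_0(z)=0$, while $z$ is more than $4r$ from $\Gamma$.

After rescaling, Property 3 holds with $\varepsilon_0=r/2$. ∎

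## C Proofs of Lemmas 2 and 3

### C.1 Proof of Lemma 2

The vector of second factors in the definition of $w$ has Euclidean norm at most $\sqrt{2m}$, and its Jacobian has norm at most $C$. The first factor is a scalar in $[0,1]$. Its gradient has Euclidean norm at most $C/\sqrt m$, since $\nabla\|G\|^2=\frac2m DG^\top G$. The product rule gives part 1.

Suppose some weight is nonzero, so that $\|G\|^2>\varepsilon_0^2/2$. Let $a$ be the fraction of indices with $|G_j|\ge\varepsilon_0/2$. Then $\varepsilon_0^2/2<\varepsilon_0^2/4+9a/4$, so $a>\varepsilon_0^2/9$. For each such index, the weight with $s=\operatorname{sign}G_j$ vanishes. This gives part 2.

If $z$ is not a witness, the first factor equals $1$. Choose $s$ with $sG_j(z)\le0$. Then $w_{j,s}=1$ and $sz_j\ge sF_j(z)\ge-\frac12$, which is part 3. ∎

### C.2 Proof of Lemma 3

Fix $x$. Call the root block *active*, and call any other block active if its weight is positive and its parent is active. Let $\tau(i)$ be the largest depth at which the block containing $i$ is active. By Lemma 2(2), every block $B$ of depth $\ell$ satisfies

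$$\big|\{i\in B:\ \tau(i)\ge\ell+t\}\big|\le\rho^{\,t}\,|B|\qquad(t\ge0). \tag{4}$$

**Part 1.** We have $0\le g_i\le2\tau(i)/k$. By (4), the average of $\tau(i)^2$ is at most $C$.

**Part 3.** Here all $e_i$ vanish and $y([d])>\frac14$. Given a block $P$ of depth less than $k$, pick a cell $Q$ of $P$ with $y(Q)\ge y(P)$. Lemma 2(3) gives a sign $s$ with $w(Q^s)=1$ and $sz_Q\ge-\frac12$.

If we had $y(Q^s)-y(Q^{-s})\le-\delta$, then $sz_Q$ would equal $-1$. Hence $y(Q^s)>y(Q)-\delta/2\ge y(P)-\delta/2$. Descending $k$ times from the root, we reach a coordinate $i$ whose blocks all have weight $1$, with $y_i>\frac14-k\delta/2=0$. So $g_i=2$ and $x_i<\frac34$, which forces $x_i\le\frac14$.

**Part 2.** Fix a direction $v$ and denote derivatives along $v$ by dots.

*Step 1: from $g$ to the weights.* A weight is a nonnegative $C^1$ function on $\mathbb R^d$, so its derivative vanishes wherever it does. The products in $g_i$ with $t>\tau(i)$ therefore have derivative zero, and

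$$|\dot g_i|\le\frac2k\sum_{\ell=1}^{\tau(i)}(\tau(i)-\ell+1)\,\big|\dot w(B_\ell(i))\big|.$$

Cauchy–Schwarz and the convergence of $\sum t^{-2}$ give

$$\dot g_i^{\,2}\le\frac C{k^2}\sum_{\ell=1}^{\tau(i)}(\tau(i)-\ell+1)^4\,\dot w(B_\ell(i))^2 .$$

For an active block $B$ of depth $\ell$, (4) gives $\sum_{i\in B}(\tau(i)-\ell+1)^4\le C|B|$. Summing over $i$, we get

$$\|\dot g\|_2^2\le\frac C{k^2}\sum_{\substack{B\text{ active}\\ B\ne[d]}}|B|\,\dot w(B)^2. \tag{5}$$

*Step 2: from the weights to the cells.* Let $\mathcal Q_\ell$ be the set of cells $Q$ of active blocks of depth $\ell$ that have $e(Q)<\delta$. Let $\mathcal Q=\bigcup_\ell\mathcal Q_\ell$. A cell with $e(Q)\ge\delta$ has $\dot z_Q=0$. Applying Lemma 2(1) to each active parent, we bound the sum in (5) by $C\sum_{Q\in\mathcal Q}|Q|\,\dot z_Q^2$.

The inequality $(\psi')^2\le C\psi(1-\psi)$ gives $|\dot e_i|\le|\dot y_i|\le C\sqrt{e_i}\,|v_i|$. Consequently

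$$|\dot z_Q|\le\frac{C}{\delta|Q|}\sum_{i\in Q}\sqrt{e_i}\,|v_i|.$$

Let $\xi_Q\in\mathbb R^d$ have entries $\sqrt{e_i/|Q|}$ on $Q$ and zero elsewhere, and let $\bar v_i=|v_i|$. We have shown that

$$\|\dot g\|_2^2\le\frac{C}{k^2\delta^2}\sum_{Q\in\mathcal Q}(\xi_Q^\top\bar v)^2. \tag{6}$$

*Step 3: different depths are almost orthogonal.* Bounding each depth separately would lose a factor $k$ in (6) and cancel the whole gain. We instead bound the Gram matrix $M$ of the vectors $\xi_Q$, in the manner of the Cotlar–Stein lemma. Divide $M$ into submatrices $M_{\ell\ell'}$ indexed by $\mathcal Q_\ell\times\mathcal Q_{\ell'}$.

Cells in the same $\mathcal Q_\ell$ are disjoint, so $M_{\ell\ell}$ is diagonal with entries $e(Q)<\delta$. Now let $\ell<\ell'$, $Q\in\mathcal Q_\ell$ and $Q'\in\mathcal Q_{\ell'}$. The entry $\xi_Q^\top\xi_{Q'}$ vanishes unless $Q'\subseteq Q$, and in that case

$$\xi_Q^\top\xi_{Q'}=e(Q')\sqrt{|Q'|/|Q|}\le\delta\sqrt{|Q'|/|Q|}.$$

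By (4) applied to the two halves of $Q$, these cells $Q'$ have total size at most $\rho^{\ell'-\ell-1}|Q|$. So each row of $M_{\ell\ell'}$ has squared norm at most $\delta^2\rho^{\ell'-\ell-1}$. The rows have disjoint supports, and hence $\|M_{\ell\ell'}\|_2\le\delta\rho^{(\ell'-\ell-1)/2}$. Adding up the block diagonals of $M$ gives

$$\|M\|_2\le\delta\left(1+\frac2{1-\sqrt\rho}\right)\le C\delta .$$

The sum in (6) is at most $\|M\|_2\|v\|_2^2$. Therefore $\|\dot g\|_2^2\le C\|v\|_2^2/(k^2\delta)\le C\|v\|_2^2/k$. ∎

## D Proof of Theorem 2

**Lemma 4.** *If $V$ is $\kappa$-conditioned, there is a constant diagonal matrix $\Sigma$ with entries $\pm1$ such that $\|J(x)-\Sigma\|_2\le3\sqrt{\kappa^2-1}$ for all $x$.*

*Proof.* Each $|J_{ii}|$ lies in $[1,\kappa]$, so by continuity $J_{ii}$ has a constant sign $\Sigma_{ii}$. The diagonal part of $J-\Sigma$ has norm at most $\kappa-1\le\sqrt{\kappa^2-1}$.

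Let $\Pi_S$ be the projection onto the coordinates in $S$. For $v$ supported on $S$,

$$\|\Pi_{S^c}Jv\|_2^2=\|Jv\|_2^2-\|\Pi_SJv\|_2^2\le(\kappa^2-1)\|v\|_2^2 .$$

Hence $\Pi_{S^c}J\Pi_S+\Pi_SJ\Pi_{S^c}$ has norm at most $\sqrt{\kappa^2-1}$. Its average over a uniformly random $S$ is half the off-diagonal part of $J$. ∎

Let $R=\lfloor\log_4n\rfloor+1$ and $\eta=1/(10R)$. If the constant $c$ in Theorem 2 is small, Lemma 4 shows that $h(x)=V(x)-\Sigma x$ is $\eta$-Lipschitz. Let $U=\{i:\Sigma_{ii}=1\}$ and $Z=[n]\setminus U$.

The algorithm needs the signs $\Sigma$. They can be read from one Jacobian, or found from $O(\log n)$ values of $V$ as follows. Choose sets $S_1,\dots,S_L\subseteq[n]$, with $L=O(\log n)$, whose sign vectors $a^l\in\{\pm1\}^n$ will serve as queries. If only values of $V$ are available, the $n+1$ evaluations at $0$ and at the standard basis vectors always determine $\Sigma$, since $|V_i(\mathbf e_i)-V_i(0)-\Sigma_{ii}|\le\eta$. In our model each evaluation is a query and also returns $J$, so we use neither device: we read $\Sigma$ from the diagonal of $J(0)$, and use only values of $V$ afterwards.

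> **Dynamics 1: Flipping with a growing tolerance**
>
> 1. Start at $x=(1,\dots,1)$ with $r=0$.
> 2. Repeat $x_Z\leftarrow\operatorname{clip}(h_Z(x))$ until a step has Euclidean length at most $\varepsilon$.
> 3. Let $A_r=\{i\in U:\ x_ih_i(x)<-10\eta r\}$. If $A_r$ is empty, return $x$.
> 4. Negate $x_i$ for all $i\in A_r$, increase $r$ by one, and go to Step 2.

Step 2 iterates a contraction with factor $\eta\le\frac1{10}$. It ends after $O(\log(n/\varepsilon))$ evaluations, within distance $\frac12$ of a limit point $x^*(x_U)$. For two settings $u,u'$ of $x_U$,

$$\|x^*(u)-x^*(u')\|_2\le\|u-u'\|_2+\eta\|x^*(u)-x^*(u')\|_2,$$

so $x^*$ is $2$-Lipschitz. Let $x^{(r)}$ be the point examined in Step 3 of round $r$. If $A_r\neq\emptyset$, then

$$\|x^{(r+1)}-x^{(r)}\|_2\le4\sqrt{|A_r|}+1\le5\sqrt{|A_r|}.$$

After the flips, every $i\in U$ has $x_i^{(r+1)}h_i(x^{(r)})\ge-10\eta r$. So $i\in A_{r+1}$ requires $h_i$ to have changed by more than $10\eta$. It follows that $100\eta^2|A_{r+1}|\le25\eta^2|A_r|$. Since $|A_0|\le n<4^R$, the algorithm returns in some round $r\le R$.

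At that time every $i\in U$ has $x_i=\pm1$ and $x_iV_i(x)=1+x_ih_i(x)\ge0$, so it is satisfied.

For $i\in Z$, let $x'$ be the iterate preceding $x$ in Step 2. Then $x_i=\operatorname{clip}(h_i(x'))$ and $|h_i(x)-h_i(x')|\le\varepsilon$. If $V_i(x)=h_i(x)-x_i>\varepsilon$, then $h_i(x')>x_i$, which forces $x_i=1$. The case $V_i(x)<-\varepsilon$ is symmetric. ∎

## E Proof of Theorem 3

We first convert any problem of accuracy $\varepsilon$ into one with $\kappa=O(\varepsilon^{-2})$. We then apply the conversion to a min-max problem with dimension-free parameters.

### E.1 Trading Accuracy for Conditioning

We add a large multiple of $x$ to $V$, and cancel it approximately with a staircase made of auxiliary coordinates. Piecewise constant approximations by auxiliary variables are used in [BCCH26b] to lower the degree of an objective.

**Lemma 5.** *Let $V$ be a map on $[-1,1]^N$ with $\|J\|_2\le\Lambda$, and let $T=\lceil10\Lambda/\varepsilon\rceil$. There is an explicit $5T^2$-conditioned map on $[-1,1]^{N(T+1)}$ whose $\frac14$-solutions restrict to $\varepsilon$-solutions of $V$. If $V$ comes from a min-max problem, so does the new map, and its objective is $1$-strongly concave-strongly convex.*

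*Proof.* Put $a=2\Lambda/T$, $\beta=a/(2T)$, and $\tau_t=-1+(2t-1)/T$ for $t\in[T]$. Add coordinates $p_{i,t}$ and define

$$\tilde V_i=V_i(x)+2\Lambda x_i-a\sum_tp_{i,t},\qquad \tilde V_{i,t}=a(x_i-\tau_t)+\beta p_{i,t}.$$

The coupling between $x$ and $p$ is skew-symmetric and has norm $a\sqrt T\le2\Lambda$. So the symmetric part of the new Jacobian is at least $\beta I$, and its norm is at most $5\Lambda$. By (2), $\tilde V/\beta$ is $5T^2$-conditioned.

A $\frac14$-solution of $\tilde V/\beta$ is a $\beta$-solution of $\tilde V$. At such a point, $x_i>\tau_t+1/T$ gives $\tilde V_{i,t}>\beta$, and hence $p_{i,t}=1$. Likewise $x_i<\tau_t-1/T$ gives $p_{i,t}=-1$. Thus $p_{i,t}=\operatorname{clip}(T(x_i-\tau_t))$ for all but at most two values of $t$.

Since $\sum_t\operatorname{clip}(T(x_i-\tau_t))=Tx_i$, we get $|\tilde V_i-V_i(x)|\le4a$. So $x$ is a $(\beta+4a)$-solution of $V$, and $\beta+4a\le\varepsilon$.

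In the min-max case, give $p_{i,t}$ to the opponent of the player who owns $x_i$. Let $\sigma_i=1$ if $x_i$ is maximizing and $\sigma_i=-1$ otherwise. Then $\tilde V$ comes from the objective

$$f+\sum_i\sigma_i\Big(\Lambda x_i^2-\sum_t\big(a\,p_{i,t}(x_i-\tau_t)+\tfrac\beta2p_{i,t}^2\big)\Big).$$

For a min-max problem the symmetric part of the Jacobian is $\operatorname{diag}(-\nabla^2_{\theta\theta}f,\nabla^2_{\omega\omega}f)$. This gives the curvature claim after division by $\beta$. ∎

### E.2 A Min-Max Problem with Dimension-Free Parameters

The next construction follows [BC26, BCCH26a], including their grid of regularization coefficients. Their accuracy is inverse polynomial. Using Lemma 1 for both their inner and their outer problem makes all parameters constant.

**Lemma 6.** *There are absolute constants $\varepsilon_1,\Lambda>0$ with the following property. Given $F$ from Lemma 1, there is a smooth objective $f$ in $O(m^2)$ variables with $\|\nabla^2f\|_2\le\Lambda$, such that every $\varepsilon_1$-solution yields a witness. Answering a query, or finding this witness, takes $O(m)$ evaluations of $F$ and its derivatives.*

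*Proof.* Put $c_1=\varepsilon_0/(2K+4)$ and $\mu=c_1^2/18$. Let $R$ be a large constant integer, fixed below, and let $\varepsilon_1=\mu/(8R+4)$. For $j\in[m]$ and integers $|r|\le R$, the players control $\theta^{j,r},\omega^{j,r}\in[-1,1]^m$. Write $u^{j,r}=\omega^{j,r}-\theta^{j,r}$ and define

$$E_j=\sum_r\|u^{j,r}\|^2,\qquad H_j=\sum_r\langle G(\theta^{j,r}),u^{j,r}\rangle,$$

$$z_j=2\psi(E_j/9-1)-1,\qquad s_j=\psi\big(\tfrac12+G_j(z)/\varepsilon_0\big),$$

$$f=m\Big(\sum_js_jH_j+\frac\mu2\sum_{j,r}r\,\|u^{j,r}\|^2\Big).$$

**First-order conditions.** Let $\Delta_j=2\sum_lH_l\,\partial s_l/\partial E_j$ and $M_{j,r}=\mu r+\Delta_j$. Dropping the indices $j,r$, the components of $V$ are

$$V_\omega=sG(\theta)+Mu,\qquad V_\theta=sG(\theta)+Mu-s\,DG(\theta)^\top u .$$

Consider an $\varepsilon_1$-solution. Applying (1) with $\theta'=\omega$ and with $\omega'=\theta$ gives $|M|\,\|u\|^2\le2\varepsilon_1+Cs\|u\|$. When $|M|\ge\mu$, this implies

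$$\|u\|^2\le\frac{Cs^2}{M^2}+\frac1{2R+1}.$$

For fixed $j$ the numbers $M_{j,r}$ are spaced $\mu$ apart. At most two have $|M|<\mu$, and for those we use $\|u\|^2\le4$. Summing over $r$,

$$E_j\le9+Cs_j^2, \tag{7}$$

where $C$ does not depend on $R$. By Cauchy–Schwarz, $|H_j|\le C\sqrt R$. The column sums of $|DG|$ are bounded, so also $|\Delta_j|\le C\sqrt R$, again with $C$ independent of $R$. Fix $R$ so large that this gives $|\Delta_j|\le\mu R-1$. Then for each $j$, at least $1/\mu$ values of $r$ have $|M_{j,r}|\le1$.

**Finding a witness.** Assume that no $\theta^{j,r}$ is a witness. If $s_j=0$, then (7) gives $z_j=-1$.

If $s_j=1$, take any $r$ with $|M_{j,r}|\le1$ and apply (1) with $\theta'=F(\theta)$. This gives

$$\|G(\theta)\|^2\le2\varepsilon_1+(K+2)\|u\|\,\|G(\theta)\|.$$

Since $\|G(\theta)\|>\varepsilon_0$ and $2\varepsilon_1\le\varepsilon_0^2/2$, we get $\|u\|\ge c_1$. Hence $E_j\ge c_1^2/\mu=18$ and $z_j=1$.

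Now $G_j(z)\ge\varepsilon_0/2$ would give $s_j=1$, then $z_j=1$, and then $G_j(z)\le-\frac12$, which is absurd. Likewise $G_j(z)\le-\varepsilon_0/2$ would give $s_j=0$, then $z_j=-1$, and then $G_j(z)\ge\frac12$. So every $|G_j(z)|$ is below $\varepsilon_0/2$, and $z$ is a witness.

**The Hessian.** Differentiate along a direction $v$ at an arbitrary point of the cube. Let $v^j$ be the part of $v$ with first index $j$, and let $\nu_j=\|v^j\|_2/\sqrt m$. Since $R$ is now a constant, Lemma 1(1) gives

$$|H_j|\le C,\qquad|\dot H_j|+|\dot z_j|\le C\nu_j,\qquad|\ddot H_j|+|\ddot z_j|\le C\nu_j^2 .$$

The same lemma gives $\sum_j\dot s_j^2\le C\sum_j\nu_j^2$, and

$$\sum_j|\ddot s_j|\le C\Big(\|DG\,\dot z\|_2^2+mK\|\dot z\|^2+(K+1)\sum_j|\ddot z_j|\Big)\le C\sum_j\nu_j^2 .$$

Therefore $|\ddot f|\le Cm\sum_j\nu_j^2=C\|v\|_2^2$. The third derivatives of $f$ are polynomially bounded by the chain rule. ∎

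### E.3 Completing the Proof

Apply Lemma 5, with $\varepsilon=\varepsilon_1$, to the objective of Lemma 6. The result is a smooth, $1$-strongly concave-strongly convex problem that is $\kappa_0$-conditioned for $\kappa_0=5\lceil10\Lambda/\varepsilon_1\rceil^2$. Its dimension is $O(m^2)=O(b^4)$, and it can be padded as in Section 5.3.

Every $\frac14$-solution yields an endpoint in polynomial time, which proves PPAD-hardness. Each query costs $O(m)$ queries to the graph, so $\Omega(2^b/m)=\exp(\Omega(n^{1/4}))$ queries are required. ∎
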